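# Reinforcement Learning with General Utilities: Minimax Rates in the Size of the State-Action Space and the Price of a Gradient Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many trajectories are needed to find an $\epsilon$-stationary softmax policy for a smooth utility of the occupancy measure, in a discounted MDP with $N$ state-action pairs. Barakat, Fatkhullin and He (2023) showed that $\tilde O(\epsilon^{-3})$ suffice. The true complexity depends on how the utility is accessed. With as many actions as states, it is $\tilde\Theta(\min\{N^{1/3}\epsilon^{-2},\epsilon^{-3}\})$ for a known utility, and in particular for rewards. It is $\tilde\Theta(\min\{N\epsilon^{-2},\epsilon^{-3}\})$ if the utility is accessed through polynomially many gradient calls, even when it is concave. General utilities are therefore polynomially harder than rewards. We also obtain both rates for every discount factor and every smaller number of actions. Our upper bounds are linear in the number of policy parameters, and our lower bounds need only polylogarithmically many parameters.

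## 1. Introduction

Many objectives in reinforcement learning (RL) are nonlinear functions of the state-action occupancy measure. Examples include entropy maximization, imitation and penalized constraints (Hazan et al., 2019; Zhang et al., 2020). For a general policy parametrization, the usual goal is an $\epsilon$-stationary point. Zhang et al. (2021) and Barakat et al. (2023) reach one with $\tilde O(\epsilon^{-3})$ trajectories using variance-reduced policy gradient (PG). The same rate is the standard one for rewards, which suggests that nonlinearity costs nothing.

Barakat et al. (2023) consider finite, possibly large, state and action spaces. Their agent has two resources: trajectories of its own policies, and the gradient of the utility. We ask how large the MDP must be before $\epsilon^{-3}$ becomes necessary, and whether gradient access is as good as knowing the utility.

Let the MDP have $S$ states, $A$ actions and discount factor $\gamma$. Set $N=SA$ and

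$$
\kappa=\max\Big\{2,\frac{\log A}{\log(1/\gamma)}\Big\},\qquad q=1-\frac2\kappa\in[0,1),\qquad \beta=\frac{q^2}{2+q}\le \frac q3. \tag{1}
$$

For fixed $\gamma$, $S\ge \max\{A,4\}$ and polylogarithmically many parameters, the minimax numbers of trajectories are the following, up to logarithms.

| Access to the utility | Trajectories | Case $S=A$ |
|---|---|---|
| Known (includes rewards) | $\min\{N^{\beta}\epsilon^{-2},\ \epsilon^{-2/(1-\beta)}\}$ | $\min\{N^{1/3}\epsilon^{-2},\ \epsilon^{-3}\}$ |
| Polynomially many gradient calls | $\min\{N^{q}\epsilon^{-2},\ \epsilon^{-2-q}\}$ | $\min\{N\epsilon^{-2},\ \epsilon^{-3}\}$ |

Our contributions are the following.

- We give one algorithm attaining both rows. It only runs policies from the given class.
- We prove the first row as a lower bound for a known linear utility. The agent may use any behavior policy and may return any stationary point, including a saddle or a minimum.
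- We prove the second row as a lower bound for concave utilities. One gradient call reveals a linear utility, so this separates general utilities from rewards in the access model of Barakat et al. (2023).
- As a consequence, when $S=A$, their rate is optimal exactly from $N\approx\epsilon^{-1}$ on with a gradient oracle, and exactly from $N\approx\epsilon^{-3}$ on with a known utility.

**Related works.** We discuss PG complexity first, then the origins of our tools.

**Complexity of PG.** Arjevani et al. (2023) proved an $\Omega(\epsilon^{-3})$ bound for stochastic gradient oracles. Paczolay et al. (2026) transferred it to a model of policy optimization that hides states and actions, and note that it does not cover observed trajectories. Cesani et al. (2026) prove $\Omega(\epsilon^{-2})$ for global optimality under gradient domination. For general utilities in large spaces, Barakat et al. (2023, 2025), Huang and Jiang (2024) and Lin et al. (2026) give upper bounds using function approximation. We know of no published minimax rate for stationarity in terms of $N$, and of no such separation from rewards.

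**Tools for the upper bounds.** Reusing trajectories across a policy class goes back to Kearns et al. (1999). The threshold $A\gamma^2=1$ appears in open-loop planning (Bubeck and Munos, 2010). A global warm start before local search is used by Aldous (1983) and Lowy et al. (2024). Lemma 4.3 combines exponential weights (Auer et al., 2002) with regularized importance weights (Neu, 2015; Amortila et al., 2024). Lemma 4.4 combines reward-free exploration (Kaufmann et al., 2021) with the counting argument of Zhang et al. (2024).

**Tools for the lower bounds.** Hidden paths are a classical device (Aldous, 1983; Vavasis, 1993; Bubeck and Mikulincer, 2020). Hollender and Zampetakis (2023) use periodic functions to handle unconstrained domains. Our counter uses the indexing of Fenwick (1994).

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $\nu[X]$ for the integral of $X$ against a measure $\nu$.

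**MDP with general utility.** The MDP has finite spaces $\mathcal S,\mathcal A$ with $A\ge2$, a kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. The occupancy measure of a policy $\pi_\theta$ is
$$\lambda(\theta)(s,a)=\sum_{t\ge0}\gamma^t\Pr\nolimits_\theta(s_t=s,a_t=a).$$
It lies in $\mathcal D=\{\lambda\ge0:\|\lambda\|_1\le(1-\gamma)^{-1}\}$, the domain of the utility $F$.

**Policy parametrization.** For $\theta\in\mathbb R^d$, we take $\pi_\theta(a|s)\propto\exp\psi(s,a;\theta)$ with known logits $\psi$.

**Problem formulation.** Let $f(\theta)=F(\lambda(\theta))$. The agent does not know $P$. It chooses parameters adaptively, observes trajectories, and must return $\hat\theta$ with small $\|\nabla f(\hat\theta)\|$. In the *known* model it has unlimited access to $F$. In the *oracle* model it may evaluate $\nabla F$ at no more than $Q$ points of $\mathcal D$.

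**Policy gradient.** Write $x_t=(s_t,a_t)$, $\tau_t=(x_0,\dots,x_t)$ and $W_\theta(\tau_t)=\prod_{u\le t}\pi_\theta(a_u|s_u)$. Let $\mathbb P_{\theta,t}$ be the law of $\tau_t$, and let $r_\theta=\nabla F(\lambda(\theta))$. Then (Zhang et al., 2021)

$$
\nabla f(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb P_{\theta,t}\big[r_\theta(x_t)\nabla\log W_\theta(\tau_t)\big]. \tag{2}
$$

**Rates.** For a budget $n$ and $\bullet\in\{\mathrm{kn},\mathrm{or}\}$, define

$$
K_{\rm kn}=\min\{N,n\}^{q/(2+q)},\qquad K_{\rm or}=\min\{N,n^{1/(2+q)}\},\qquad \epsilon_\bullet=\sqrt{K_\bullet^{\,q}/n}. \tag{3}
$$

Solving $\epsilon_\bullet=\epsilon$ for $n$ gives the table in Section 1.

## 3. Policy Gradient with Trajectory Reuse

Set $N_t=\min\{A^{t+1},N\}$. Since $A\le\gamma^{-\kappa}$,

$$
\gamma^t\le\gamma^{-1}N_t^{-1/\kappa}. \tag{4}
$$

Time step $t$ can be estimated for all policies at once with error about $\sqrt{N_t/n}$. Alternatively, it can be re-estimated near $K$ successive iterates, with error about $\sqrt{K/n}$. Taking the better option at each time gives a discounted error of order $\sqrt{K^q/n}$, by (4). If $F$ is known, a global warm start also shortens the path, and so reduces $K$.

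Given nonnegative measures $\hat{\mathbb P}_{\theta,t}$ for $t<H$, let $\hat\lambda(\theta)$ be the vector $\sum_{t<H}\gamma^t\hat{\mathbb P}_{\theta,t}[\mathbf e_{x_t}]$, scaled down if necessary to lie in $\mathcal D$. Here $\mathbf e_x$ is a coordinate vector. Put

$$
\hat f(\theta)=F(\hat\lambda(\theta)),\qquad \hat g(\theta)=\sum_{t<H}\gamma^t\,\hat{\mathbb P}_{\theta,t}\big[\nabla F(\hat\lambda(\theta))(x_t)\nabla\log W_\theta(\tau_t)\big].
$$

The constants $L$ and $\Delta_F$ below are defined in Section 4. The threshold $\xi\ge\epsilon$ is the $\tilde O(\epsilon)$ error bound obtained in Appendix A.4.

> **Algorithm 1**
>
> **Input:** $n$ and the model $\bullet$. Set $K=K_\bullet$, $\epsilon=\epsilon_\bullet$, $\alpha=\epsilon/L$ and $H=\lceil\log(2n)/(1-\gamma)\rceil$. Let $\Theta\ni0$ be a smallest $(\alpha/5)$-net of the ball of radius $1+6\Delta_F/\epsilon$ about $0$, and set $\ell=\lceil\log(2|\Theta|)\rceil$.
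>
> 1. For each $t<H$ with $N_t\le n$, build *global* estimates on $\Theta$. Use Lemma 4.3 if $A^{t+1}\le N$ and Lemma 4.4 otherwise. For the other $t$, the global estimate is the zero measure.
> 2. If $F$ is known, let $\theta$ maximize $\hat f(\theta)-\frac\epsilon4\|\theta\|$ over $\Theta$, using the global estimates. Otherwise let $\theta=0$.
> 3. Repeat:
>    - If some $N_t$ exceeds $K$, and there is no anchor yet or $\|\theta-\bar\theta\|>1/H$, set the anchor $\bar\theta=\theta$. Draw $\lceil n\ell/K\rceil$ fresh trajectories from $\pi_{\bar\theta}$.
>    - Compute $\hat g(\theta)$. Use the global estimate at times with $N_t\le K$. At the other times, use the empirical measure of the anchor's batch, weighted by $W_\theta/W_{\bar\theta}$.
>    - If $\|\hat g\|\le4\xi$, return $\theta$. Otherwise move to the point of $\Theta$ nearest to $\theta+\alpha\hat g/\|\hat g\|$.

The run is aborted if it exceeds the budgets of Theorem 4.5.

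## 4. Convergence Analysis

We use the two regularity assumptions of Barakat et al. (2023). We state the second on $\mathcal D$, because $\nabla F$ is evaluated at estimates. All proofs are in the appendices.

**Assumption 4.1.** The logits are twice continuously differentiable, with $\|\nabla_\theta\psi\|\le l_\psi$ and $\|\nabla^2_\theta\psi\|\le L_\psi$.

**Assumption 4.2.** On $\mathcal D$, we have $\|\nabla F\|_\infty\le l_\lambda$ and $\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|$.

Under these assumptions $\|\nabla\log\pi_\theta\|\le2l_\psi$, and $\nabla f$ is $L$-Lipschitz for some $L\ge1$ depending only on $\gamma$ and the four constants (Zhang et al., 2021, Lemma 5.3). The oscillation of $F$ is at most $\Delta_F=2l_\lambda/(1-\gamma)$.

In this section and Appendix A, $\lesssim$ hides a factor $C\log^C(2nd/\delta)$, where $C$ depends only on those five quantities. "With high probability" means with probability $1-\delta'$ for any prescribed $\delta'$ with $\log(1/\delta')\lesssim1$. We have $H\lesssim1$ and $\ell\lesssim d$.

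### 4.1 Estimating all policies at once

Define
$$X_{\theta,t}(\tau_t)=\big(1,\ \mathbf e_{x_t},\ r_\theta(x_t),\ r_\theta(x_t)\nabla\log W_\theta(\tau_t)\big).$$
This function does not depend on the data, and $\|X_{\theta,t}\|\lesssim1$ for $t<H$. An estimate has *error* $u$ if $\|\hat{\mathbb P}_{\theta,t}[X_{\theta,t}]-\mathbb P_{\theta,t}[X_{\theta,t}]\|\le u$. The next two procedures run only policies in $\Theta$ and never access $F$.

**Lemma 4.3.** If $t<H$ and $A^{t+1}\le n$, then $2n\ell$ trajectories give, with high probability, error $\lesssim\sqrt{A^{t+1}/n}$ at time $t$ for all $\theta\in\Theta$.

**Lemma 4.4.** If $N\le n$, then $n\ell$ trajectories give, with high probability, error $\lesssim\sqrt{N/n}$ for all $t<H$ and all $\theta\in\Theta$.

### 4.2 First-order stationarity

**Theorem 4.5.** Let Assumptions 4.1 and 4.2 hold, and let $\bullet\in\{\mathrm{kn},\mathrm{or}\}$. Algorithm 1 uses $\lesssim dn$ trajectories of length $H$. With probability at least $1-\delta$, it returns $\hat\theta$ with $\|\nabla f(\hat\theta)\|\lesssim\epsilon_\bullet$. In the oracle model it makes $O(\epsilon_{\rm or}^{-2})=O(n)$ calls to $\nabla F$.

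**Remark 4.6.** The constants do not depend on $S$ or $A$. The result is statistical, since the algorithm enumerates $\Theta$. For large $d$, the dimension-free bound of Barakat et al. (2023) can be better.

## 5. Lower Bounds

Fix $\gamma$, and let $n\ge2$, $A\ge2$ and $S\ge\max\{A,4\}$. The constant $C$ depends only on $\gamma$. The agent may run arbitrary history-dependent policies, and all four regularity constants equal $1$.

**Theorem 5.1 (rewards).** There exist logits with $d\le C\log^2n$, an initial distribution and a linear utility with the following property. For every agent that knows them and uses at most $n$ trajectories, there is a kernel $P$ for which
$$\Pr\Big(\|\nabla f(\hat\theta)\|\ge\frac{\epsilon_{\rm kn}}{C\log^Cn}\Big)\ge\frac13 .$$

**Theorem 5.2 (gradient oracle).** Let $Q\ge1$. There exist logits with $d\le C\log^2(nQ)$ and an initial distribution with the following property. For every agent that uses at most $n$ trajectories and $Q$ evaluations of $(F,\nabla F)$, there are a kernel $P$ and a concave utility $F$ for which
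$$\Pr\Big(\|\nabla f(\hat\theta)\|\ge\frac{\epsilon_{\rm or}}{C\log^C(nQ)}\Big)\ge\frac13 .$$

**Corollary 5.3.** Require success probability $3/4$. Let $Q=\epsilon^{-c}$ for a fixed $c>3$, and let $d\le C'\log^2(1/\epsilon)$ with $C'=C'(\gamma,c)$ large enough. For small $\epsilon$, the minimax numbers of trajectories are those in the table of Section 1, up to powers of $\log(1/\epsilon)$.

**Remark 5.4.** The separation holds whenever $A\gamma^2>1$, since then $\beta<q$ and $2/(1-\beta)<2+q$. Take two actions and $\gamma=0.9$. Rewards cost about $\min\{N^{0.18}\epsilon^{-2},\epsilon^{-2.44}\}$ trajectories, while concave utilities cost about $\min\{N^{0.70}\epsilon^{-2},\epsilon^{-2.70}\}$.

## 6. Perspectives

Our bounds do not settle the optimal dependence on $d$ or on $(1-\gamma)^{-1}$, and the lower bounds assume $S\ge A$. The hard policy classes are built for the purpose, so specific architectures may admit faster rates. It is also open whether a polynomial-time algorithm attains the oracle rate.

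# Appendix

## A. Proofs for Section 4: Upper bounds

We use the vector Bernstein inequality (Pinelis, 1994). If $Y_1,\dots,Y_k$ are i.i.d. Euclidean vectors with $\|Y_1\|\le B$ and $\mathbb E\|Y_1\|^2\le\sigma^2$, then with probability $1-\delta'$,

$$
\Big\|\frac1k\sum_iY_i-\mathbb EY_1\Big\|\le C\Big(\frac{B\log(2/\delta')}k+\sigma\sqrt{\frac{\log(2/\delta')}k}\Big), \tag{5}
$$

where $C$ is an absolute constant.

### A.1 From errors to values and gradients

**Lemma A.1.** Suppose the estimates at $\theta$ have errors $u_t\lesssim1$ for $t<H$, and let $u=\sum_t\gamma^tu_t+\gamma^H$. Then $|\hat f(\theta)-f(\theta)|+\|\hat g(\theta)-\nabla f(\theta)\|\lesssim u$.

*Proof.* Write $\lambda=\lambda(\theta)$. By the first block of $X_{\theta,t}$, the scaling that defines $\hat\lambda$ moves it by $\lesssim u$ in $\ell_1$. The next two blocks then give $\|\hat\lambda-\lambda\|\lesssim u$ and $|\langle r_\theta,\hat\lambda-\lambda\rangle|\lesssim u$.

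By Assumption 4.2, $\|\nabla F-r_\theta\|_\infty\lesssim u$ on the segment from $\lambda$ to $\hat\lambda$. This segment has $\ell_1$ length at most $2/(1-\gamma)$, so integrating along it bounds $|\hat f-f|$.

The estimates have mass $\lesssim1$. Replacing $\nabla F(\hat\lambda)$ by $r_\theta$ therefore changes $\hat g$ by $\lesssim u$. The last block of $X_{\theta,t}$ and (2) finish the proof, since the terms with $t\ge H$ contribute $\lesssim\gamma^H$. ∎

### A.2 Proof of Lemma 4.3

Put $D=A^{t+1}$, $n'=n\ell$ and $\eta=(nD)^{-1/2}$, so that $\eta^2Dn'=\ell$. Write $\mathbb P_{\theta,t}(\tau)=E(\tau)W_\theta(\tau)$, where $E$ is the product of the initial and transition probabilities. Then $\sum_\tau E(\tau)=D$.

For a distribution $\nu$ on $\Theta$, set $W_\nu=\sum_\theta\nu(\theta)W_\theta$ and
$$w_{\nu,\theta}=\frac{W_\theta}{W_\nu+\eta W_\theta}\in[0,1/\eta],\qquad V(\nu,\theta)=\sum_\tau E\,\frac{W_\theta^2}{W_\nu+\eta W_\theta}.$$
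For a trajectory of a policy drawn from $\nu$, direct computation gives

$$
\mathbb E[1-w_{\nu,\theta}]=\eta V,\qquad \mathbb E[w_{\nu,\theta}^2]\le V,\qquad \big\|\mathbb E[w_{\nu,\theta}X]-\mathbb P_{\theta,t}[X]\big\|\le\eta V\sup\|X\|. \tag{6}
$$

Since $W_\theta\le1$, we also have $\sum_\theta\nu(\theta)V(\nu,\theta)\le D$.

**Finding a mixture.** In episode $i\le n'$, run a policy drawn from $\nu_i(\theta)\propto\exp\sum_{j<i}Y_j(\theta)$ and observe $\tau^i$. Here
$$Y_i(\theta)=\eta\big(1-w_{\nu_i,\theta}(\tau^i)\big)\in[-1,1].$$
With $V_i=V(\nu_i,\theta)$, the conditional moments satisfy $\mathbb E_iY_i=\eta^2V_i$ and $\mathbb E_iY_i^2\le\eta^2(1+V_i)$.

We use $e^y\le1+y+y^2$ on $[-1,1]$ twice. First, the potential $|\Theta|^{-1}\sum_\theta\exp\sum_{j\le i}Y_j(\theta)$ grows in conditional expectation by a factor of at most $1+\eta^2(1+2D)\le e^{3\eta^2D}$. By Markov's inequality, $\max_\theta\sum_iY_i(\theta)\lesssim\ell$ with high probability.

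Second, $\mathbb E_ie^{-Y_i/2}\le e^{-\eta^2(V_i-1)/4}$. Markov's inequality and a union bound give, with high probability and for all $\theta$,
$$\frac{\eta^2}4\sum_i(V_i-1)\le\frac12\sum_iY_i+\log\frac{|\Theta|}{\delta'}\lesssim\ell.$$
The function $V$ is convex in $\nu$. Hence the average $\bar\nu$ of the $\nu_i$ satisfies $V(\bar\nu,\theta)\lesssim D$ for all $\theta$.

**Estimating.** Draw $n'$ fresh trajectories using $\bar\nu$. Let $\hat{\mathbb P}_{\theta,t}$ be their empirical measure weighted by $w_{\bar\nu,\theta}$. By (5), (6) and a union bound, its error is
$$\lesssim\eta D+\frac{\ell}{\eta n'}+\sqrt{\frac{D\ell}{n'}}=3\sqrt{D/n}.\qquad∎$$

### A.3 Proof of Lemma 4.4

Let $n'=n\ell$. Treat the draw of $s_0$ as a transition from a dummy pair at time $-1$. Attach to every time $t\in\{-1,\dots,H-2\}$ and pair $x$ an independent tape of next states. Each visit to $(t,x)$ reveals the next entry of its tape.

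Cut each tape into consecutive blocks of sizes $1,2,4,\dots$. The total number of blocks of size at most $n'$ is $B\lesssim N$.

Before each episode, let $\hat P_t(\cdot|x)$ be the empirical law of the last fully revealed block, and let $k$ be its size. Set $b_t(x)=\min\{1,\sqrt{\ell/k}\}$. If there is no such block, use a fixed default law and $b_t(x)=1$.

Let $\hat{\mathbb P}_{\theta,t}$ and $\hat{\mathbb E}_\theta$ refer to $\pi_\theta$ in this model, and put $U(\theta)=\hat{\mathbb E}_\theta\sum_tb_t(x_t)$. Run a maximizer of $U$ over $\Theta$. After $n'$ episodes, return the model for which $\max_\theta U(\theta)$ was smallest.

**Step 1: the error is $\lesssim U(\theta)$.** Replacing $P$ by $\hat P$ one time step after another gives
$$(\hat{\mathbb P}_{\theta,t}-\mathbb P_{\theta,t})[X_{\theta,t}]=\sum_{u<t}\hat{\mathbb E}_\theta\sum_{s'}(\hat P_u-P)(s'|x_u)\,\Psi_u(\tau_u,s').$$
Here $\Psi_u$ is the true conditional expectation of $X_{\theta,t}$ given $\tau_u$ and $s_{u+1}=s'$. By the Markov property,
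$$\Psi_u=\Psi'_u(s')+\Psi''_u(s')\,(0,0,0,\nabla\log W_\theta(\tau_u)),$$
for deterministic functions $\Psi'_u,\Psi''_u$ of size $\lesssim1$.

Apply (5) to these two functions, with a union bound over $\theta$, $t$ and all blocks. With high probability, every inner sum has norm $\lesssim b_u(x_u)$, in every episode.

**Step 2: $U$ becomes small.** Let $U^i$ and $\theta_i$ be the function and policy of episode $i$. Let $U^i_{t}(s)\in[0,H]$ be the expected sum of bonuses from time $t$ on, under $\theta_i$ and that episode's model. Telescoping along the observed trajectory gives
$$U^i(\theta_i)=\sum_t\Big(b_t(x_t)+(\hat P_t-P)(\cdot|x_t)[U^i_{t+1}]\Big)+\text{martingale differences}.$$
Summed over episodes, the martingale differences are $\lesssim\sqrt{n'}$ with high probability.

First visits contribute $\lesssim N$. A block of size $k$ is in use during at most $2k$ visits, and the complete blocks at each time have total size at most $n'$. By Cauchy–Schwarz, the remaining bonuses sum to $\lesssim\sqrt{N\ell n'}$.

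For fixed $t$, the remaining model errors sum to at most

$$
2\sum_{\text{complete blocks at time }t}k\,\max\Big\{0,\ \max_i\,(\hat P_{\rm block}-P)[U^i_{t+1}]\Big\}. \tag{7}
$$

The function $U^i_{t+1}$ is determined by $\theta_i$, the set of blocks complete before episode $i$, and the tapes at times after $t$. These sets are nested, so they are prefixes of one ordering of the $B$ blocks.

Consequently, (7) belongs to a family of sums indexed by the following labels: an ordering of the blocks; a set of time-$t$ blocks of total size at most $n'$; and a policy and a prefix length for each block in that set. There are at most $B!\,(1+(B+1)|\Theta|)^B$ labels, and the logarithm of this number is $\lesssim N\ell$.

Fix a label and condition on the later tapes. The corresponding sum is twice a sum of at most $n'$ independent centered variables bounded by $H$. Hoeffding's inequality and a union bound show that (7) is $\lesssim\sqrt{N\ell n'}$ with high probability.

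Dividing by $n'$ gives $\min_i\max_\theta U^i(\theta)\lesssim\sqrt{N/n}$. Step 1 concludes the proof. ∎

### A.4 Proof of Theorem 4.5

**Gradient error.** If $\|\theta-\bar\theta\|\le1/H$, then $W_\theta/W_{\bar\theta}\le e^{2l_\psi}$. Condition on the past and apply (5) with a union bound over such $\theta\in\Theta$. With high probability, the anchor's estimates have error $\lesssim\sqrt{K/n}$.

Thus time $t$ has error $u_t\lesssim\sqrt{\min\{N_t,K\}/n}$ in step 3. By (4), $\gamma^tu_t\lesssim\sqrt{K^q/n}=\epsilon$. Lemma A.1 gives $\|\hat g-\nabla f\|\le\xi$ for an explicit $\xi$ with $\epsilon\le\xi\lesssim\epsilon$. A union bound over $O(n+H)$ estimates makes this hold throughout the run. On termination, $\|\nabla f\|\le5\xi$.

**Ascent.** A step $\Delta\theta$ equals $\alpha\hat g/\|\hat g\|$ up to a rounding error of at most $\alpha/5$. Since $\|\hat g\|>4\xi$,
$$\langle\nabla f,\Delta\theta\rangle\ge\alpha\big(\tfrac45\|\hat g\|-\tfrac65\xi\big)\ge2\alpha\xi,\qquad \tfrac L2\|\Delta\theta\|^2\le\alpha\epsilon.$$
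Each step therefore increases $f$ by at least $\alpha\epsilon\ge\frac\epsilon2\|\Delta\theta\|$.

It follows that there are at most $L\Delta_F/\epsilon^2$ steps, of total length $\Lambda\le2\Delta_F/\epsilon$. The starting point has norm at most $4\Delta_F/\epsilon$, so the path stays in the ball covered by $\Theta$. Each iteration makes one call to $\nabla F$.

**Number of trajectories.** The global estimates use $\lesssim dn$ trajectories, and there are at most $1+H\Lambda$ anchors. It suffices to show that $\Lambda\lesssim K$ whenever anchors are used.

In the oracle model, no anchor is used if $K=N$. Otherwise $K=n^{1/(2+q)}=1/\epsilon$, so $\Lambda\lesssim K$.

In the known model, let $M=\min\{N,n\}$. The global estimates have errors $\lesssim\sqrt{\min\{N_t,n\}/n}$. By (4) and Lemma A.1, $\max_\Theta|\hat f-f|\le\Delta$ for some $\Delta\lesssim\sqrt{M^q/n}=K\epsilon$. The choice of the starting point $\theta_0$ gives, for the last iterate $\theta$,
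$$\tfrac\epsilon2\Lambda\le f(\theta)-f(\theta_0)\le2\Delta+\tfrac\epsilon4(\|\theta\|-\|\theta_0\|)\le2\Delta+\tfrac\epsilon4\Lambda .$$
Hence $\Lambda\le8\Delta/\epsilon\lesssim K$. ∎

## B. Proofs for Section 5: Lower bounds

### B.1 Proof sketch

We hide a sequence of *keys* $x_1,\dots,x_K\in\{\pm1\}^m$. Noisy transitions reveal *hints* $y_k=x_k\odot x_{k-1}$. The construction has three parts.

1. We build an objective whose approximate stationary points all reveal $x_K$ (B.2 and B.3). It rises along the correct keys. Their weights follow a binary counter, so that few keys are heavy.
2. We realize this objective in an MDP (B.4 and B.5). The keys are hidden in the kernel for Theorem 5.1 and in the utility for Theorem 5.2.
3. We show that an agent cannot find a key before it has learned all the preceding hints (B.6).

Notation in this appendix is local. Fix integers $K,m\ge1$. Now $\lesssim$ hides a factor $C(m+\log2K)^C$, where $C$ depends only on $\gamma$. A smooth function is *tame* if its value, gradient and Hessian are uniformly $\lesssim1$.

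### B.2 The landscape

Let $y_1,\dots,y_K\in\{\pm1\}^m$ and $x_k=y_1\odot\cdots\odot y_k$. Let $2^{j(k)}$ be the largest power of two dividing $k$, and put $k^+=k+2^{j(k)}$. Assign key $k$ to the *register*
$$r(k)=\big(j(k),\ k2^{-j(k)}\bmod8\big).$$
There are $R\le4\log_2(2K)$ registers.

Set $I_k=(k-2,k^++2)$. Keys sharing a register have indices at least $8\cdot2^{j(k)}$ apart. We can therefore choose tame functions $\sigma_k:\mathbb R\to[0,1]$, equal to $1$ on $I_k$ and supported in $[k-3,k^++3]$, with disjoint supports within each register.

Fix the following smooth functions on $\mathbb R$.

- A function $\varphi$, positive on $(-1,1)$ and zero elsewhere, with $\sum_{i\in\mathbb Z}\varphi(t-i)=1$. Its primitive $\mathrm{st}$ rises from $0$ to $1$ on $[-1,1]$.
- An odd function $\mathrm{sat}$, equal to the identity on $[-2,2]$, with $|\mathrm{sat}|\le3$, $0\le\mathrm{sat}'\le1$ and bounded second derivative.
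- An even convex function $\mathrm{pen}$, zero on $[-1,1]$, with slope $25$ on $[2,\infty)$.

Define the bumps $b(e)=\mathrm{st}(5-10\|e\|)$ and $\tilde b(e)=\mathrm{st}(2-4\|e\|)$. The first equals $1$ for $\|e\|\le0.4$ and $0$ for $\|e\|\ge0.6$. The second vanishes for $\|e\|\ge3/4$.

The variable is $v=(t,z)\in\mathbb R^{d_0}$, where $d_0=1+mR$. It consists of a clock $t$ and a vector $z_r\in\mathbb R^m$ for each register. Put $Z=\mathrm{sat}(z)$, entrywise. For $1\le k\le K$, let
$$e_k=x_k\odot Z_{r(k)}-\mathbf 1,\qquad \chi_k(t)=2^{j(k)}\big(\mathrm{st}(t-k)-\mathrm{st}(t-k^+)\big)\ge0.$$
For $k\le0$, let $e_k=0$ and $\chi_k(t)=\mathrm{st}(t-k)-1$. Define
$$
g_y=-\frac t2-\sum_i\mathrm{pen}(z_i)+\sum_{k\le K}\Big[\chi_k(t)b(e_k)+\varphi(t-k)\tilde b(e_k)\Big]-E,
$$
where the first sum runs over all entries of $z$, and
$$E=\sum_{k=1}^K\varphi(t-k+\tfrac12)^2\|e_k-e_{k-1}\|^2 .$$
All sums are locally finite. For $k\ge1$, the vector $e_k$ enters $g_y$ only when $t\in I_k$.

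**Lemma B.1.**

(i) If $|v_i|\ge K+1$, then $\operatorname{sign}(v_i)\,\partial_ig_y\le-\frac12$.

(ii) There is $c\in(0,\frac12)$ with $c\gtrsim1$ such that $\|\nabla g_y(t,z)\|\le c$ implies $\operatorname{sign}(z_{r(K)})=x_K$.

*Proof.* We have $\sum_k\chi_k'b(e_k)=\sum_{i\in\mathbb Z}\varphi(t-i)D_i$, where $D_i=1$ for $i\le0$, $D_i\le0$ for $i>K$, and
$$D_i=2^{j(i)}b(e_i)-\sum_{j<j(i)}2^jb(e_{i-2^j})\qquad(1\le i\le K).$$
Indeed, the indices $k$ with $k^+=i$ are the $i-2^j$ with $0\le j<j(i)$. Thus, for $i\le K$,

$$
b(e_i)=1\ \Rightarrow\ D_i\ge1,\qquad\qquad b(e_i)=0\ \Rightarrow\ D_i\le0. \tag{8}
$$

(i) We get $\partial_tg_y=\frac12$ for $t\le-1$, and $\partial_tg_y\le-\frac12$ for $t\ge K+1$. Suppose $|z_i|\ge2$. The bumps involving $z_i$ then vanish nearby. At most two terms of $E$ are nonzero, and $r(k)\ne r(k-1)$, so $|\partial_{z_i}E|\le24$. Hence $\operatorname{sign}(z_i)\partial_{z_i}g_y\le-1$.

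(ii) By the last inequality, every $|z_i|<2$, so $Z=z$ locally. The keys with $t\in I_k$ occupy distinct registers. Move each of these registers with velocity $x_k-z_{r(k)}$.

This motion contracts all the corresponding $e_k$ at unit rate, so every term of $g_y$ has a nonnegative derivative along it. The sum of these derivatives is at most $\eta:=3\sqrt{d_0}\,c$. Therefore

$$
2E\le\eta,\qquad 4\varphi(t-k)\,\|e_k\|\,\varphi(2-4\|e_k\|)\le\eta\quad(k\le K). \tag{9}
$$

Since $\|e_k-e_{k-1}\|\le4\sqrt m$, the first bound gives $|\partial_tE|=O(\sqrt{m\eta})$. Choose $c$ so that $m\eta$ is a sufficiently small absolute constant.

Suppose $t\le K$, and take an integer $i\le K-1$ with $t\in[i,i+1]$. By (9), $\|e_{i+1}-e_i\|=O(\sqrt\eta)\le0.1$. One index $k\in\{i,i+1\}$ has $\varphi(t-k)\ge\frac12$, and for it (9) gives $\|e_k\|\notin[0.3,0.7]$. Hence $b(e_i)=b(e_{i+1})\in\{0,1\}$.

By (8), we obtain $|-\frac12+\sum_{i'}\varphi(t-i')D_{i'}|\ge\frac12$. The $\tilde b$ terms contribute $\varphi'(t-i)(\tilde b(e_i)-\tilde b(e_{i+1}))=O(\sqrt\eta)$ to $\partial_tg_y$. So $|\partial_tg_y|\ge\frac12-O(\sqrt{m\eta})>c$, a contradiction.

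Thus $t>K$. If $\|e_K\|\ge3/4$, both bumps at $e_K$ vanish and $\partial_tg_y\le-\frac12+|\partial_tE|<-c$. This is again a contradiction. Hence $\|z_{r(K)}-x_K\|<3/4$. ∎

### B.3 A bounded objective on the whole space

Our objective must be bounded on $\mathbb R^d$, so its minima and saddles must be hidden as well. Put $d=2d_0$ and $L_0=K+1$.

For $\mathbf p\in\mathbb Z^d$, let $\theta^{\mathbf p}=\theta-8L_0\mathbf p$. Choose a set $J_{\mathbf p}$ of $d_0$ coordinates on which $(-1)^{p_i}$ takes a common value $\varsigma_{\mathbf p}$.

Take tame product cutoffs $\zeta_1,\zeta_2:\mathbb R^d\to[0,1]$. The first equals $1$ on $[-2,2]^d$ and is supported in $[-2.5,2.5]^d$. The second equals $1$ on $[-3,3]^d$ and is supported in $[-3.5,3.5]^d$. Set
$$\zeta(\theta)=\sum_{\mathbf p}\varsigma_{\mathbf p}\,\zeta_1(\theta^{\mathbf p}/L_0),\qquad v(\theta)=\sum_{\mathbf p}\zeta_2(\theta^{\mathbf p}/L_0)\,\theta^{\mathbf p}_{J_{\mathbf p}}.$$
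The first two derivatives of $v$ are $\lesssim1$, and $\|v\|_\infty\le4L_0$. Since $|g_y\circ v|\lesssim L_0$, we have
$$\Lambda_0:=1+\max_i\sup|\partial_i\zeta|\cdot\max_y\sup|g_y\circ v|\lesssim1.$$

Let $h_0$ be smooth and even with $h_0(u+8)=-h_0(u)$. Take it constant on $[-1,1]$, nonincreasing on $[0,8]$, and with slope $-1$ on $[2,6]$. Define
$$\Phi_y(\theta)=\Lambda_0L_0\sum_ih_0(\theta_i/L_0)+\zeta(\theta)\,g_y(v(\theta)).$$

**Lemma B.2.** If $\|\nabla\Phi_y(\theta)\|\le c$, then $\|\nabla g_y(v(\theta))\|\le c$. In particular, $x_K$ is then a fixed function of $\theta$, independent of $y$.

*Proof.* Choose $\mathbf p$ with $\|\theta^{\mathbf p}\|_\infty\le4L_0$. Wherever $\zeta\neq0$, the map $v$ locally equals $\theta^{\mathbf p}_{J_{\mathbf p}}$.

Suppose $|\theta_i^{\mathbf p}|\ge2L_0$ for some $i$. The $h_0$ term contributes $-\Lambda_0(-1)^{p_i}\operatorname{sign}(\theta_i^{\mathbf p})$ to $\partial_i\Phi_y$. The term $\zeta\,\partial_i(g_y\circ v)$ is zero or has the same sign, by Lemma B.1(i). The remaining term has size at most $\Lambda_0-1$. So $|\partial_i\Phi_y|\ge1$, which is excluded.

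Hence $\zeta=\varsigma_{\mathbf p}$ near $\theta$. If $|\theta^{\mathbf p}_i|>L_0$ for some $i\in J_{\mathbf p}$, the same sign comparison gives $|\partial_i\Phi_y|\ge\frac12$, which is also excluded. So the $h_0$ terms have zero derivative in the coordinates $J_{\mathbf p}$, and the gradient of $\Phi_y$ in those coordinates is $\varsigma_{\mathbf p}\nabla g_y$. ∎

From now on, $t$ and $Z$ are functions of $\theta$ through $v$. Put $Z_{r(0)}=\mathbf 1$. Expanding the squares in $E$ gives

$$
\Phi_y=\Phi_0+\sum_{k\le K}\sum_{l\le m}y_{k,l}\,c^{\rm h}_{k,l}+\sum_{k\le K}2^{j(k)}c_{k,x_k}, \tag{10}
$$

with sums over $k\ge1$. Here $\Phi_0$ does not depend on $y$, and for $u\in\{\pm1\}^m$,
$$c^{\rm h}_{k,l}=2\zeta\,\varphi(t-k+\tfrac12)^2Z_{r(k),l}Z_{r(k-1),l},$$
$$c_{k,u}=2^{-j(k)}\zeta\big[\chi_k(t)b(Z_{r(k)}-u)+\varphi(t-k)\tilde b(Z_{r(k)}-u)\big].$$
The functions $\Phi_0/K$, $c^{\rm h}_{k,l}$ and $c_{k,u}$ are tame.

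### B.4 Routing with a softmax policy

**Lemma B.3.** Let $(c_i)_{i\in\mathcal I}$ be tame, with $\log|\mathcal I|\lesssim1$. Suppose there are tame *selectors* $\omega_i$ with values in $[0,1]$, such that $\omega_i=1$ on the support of $c_i$ and only $\lesssim1$ selectors are nonzero at any point.

Then there is a deterministic tree of depth $h=\lceil\log_A(2|\mathcal I|)\rceil$, with at most $4|\mathcal I|/A+h$ states, whose last action is one of the *moves* $(i,\pm)$. Moreover, for some $a_0\gtrsim1$ and every $a\in[0,a_0]$, there are logits with first two derivatives $\lesssim1$ such that
$$\Pr\nolimits_\theta(i,+)-\Pr\nolimits_\theta(i,-)=a\,c_i(\theta).$$

*Proof.* Let $p_i\propto|\mathcal I|^{\omega_i}$ be a probability vector. The first two derivatives of $\log p_i$ are $\lesssim1$, and $p_i\gtrsim1$ on the support of $c_i$. Thus $c_i/p_i$ is tame. Choose $a_0\gtrsim1$ with $|a_0c_i/p_i|\le\frac12$, and give move $(i,\pm)$ the probability $(p_i\pm ac_i)/2$. Its logarithm also has first two derivatives $\lesssim1$.

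Place the moves at the leaves of an $A$-ary tree, filled from the left. The number of inner nodes is $\sum_{l=1}^h\lceil2|\mathcal I|/A^l\rceil\le4|\mathcal I|/A+h$. Give each child the logarithm of the total probability below it as its logit. Spare actions duplicate a child and share its probability equally.

Finally, suppose some functions have gradients bounded by $G_1$ and Hessians bounded by $G_2$. Their log-sum-exp then has gradient at most $G_1$ and Hessian at most $G_2+G_1^2$. This bounds the derivatives of the logits. ∎

When $q>0$ we have $\gamma=A^{-1/\kappa}$, so that

$$
\gamma^h\ge\gamma\,(2|\mathcal I|)^{-1/\kappa}. \tag{11}
$$

### B.5 The hard instances

Assume $q>0$ and $K\le n$. There are two absorbing states $s_\pm$ with rewards $\pm1$, and all other rewards are zero. Unused states are unreachable. The initial state is uniform over the roots of the components below, of which there are $\lesssim1$.

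A *bet* $B(\theta)\in[-\frac12,\frac12]$ at a state means that action 1 has probability $(1+B)/2$, with the remaining mass spread equally over the other actions. If $B$ is tame, the corresponding logits have first two derivatives $\lesssim1$.

Each component contributes a multiple of one part of (10) to the objective. Its *strength* is the largest available multiple. Any smaller multiple is obtained by decreasing $a$.

**Known part.** Apply Lemma B.3 to the single function $\Phi_0/K$, and let move $\pm$ lead to $s_\pm$. The strength is $\gtrsim1/K$.

**Hints.** Apply Lemma B.3 to the $Km$ functions $c^{\rm h}_{k,l}$. As selectors, use a fixed bump in $t-k$ that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. Move $(k,l,\pm)$ leads to $s_+$ with probability $(1\pm\mu_1y_{k,l})/2$ and to $s_-$ otherwise, where
$$\mu_1=\tfrac1{20}\sqrt{K/n}.$$
By (11), the strength is $\gtrsim\mu_1K^{-1/\kappa}\gtrsim\sqrt{K^q/n}$.

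**Keys in the kernel (Theorem 5.1).** Assume $2^m\le n$, and put $\mu_2=\frac1{10}\sqrt{2^m/n}$. All keys of a register will share one tree. Orthogonal functions keep their contributions apart.

Fix a register $r$, whose keys have $j(k)=j$. Apply Lemma B.3 to the $2^m$ functions $c_u=\sum_{k:r(k)=r}c_{k,u}$, with selectors $\mathrm{st}(7-8\|Z_r-u\|)$. Add $2K+1$ states $s\in\mathbb Z_{2K+1}$ for this register. Under the uniform law on them, the functions $\phi_k(s)=\cos(2\pi ks/(2K+1))$, for $1\le k\le K$, are centered and orthogonal, with squared norm $\frac12$. Set

$$
P(s\,|\,u,\pm)=\frac1{2K+1}\Big(1\pm\mu_2\frac{2^j}K\sum_{k:\,r(k)=r,\ x_k=u}\phi_k(s)\Big). \tag{12}
$$

The register has at most $K/2^j$ keys, so the parenthesis is at least $\frac12$.

At state $s$, the policy bets $\frac12\sum_{k:r(k)=r}\sigma_k(t)\phi_k(s)$. Action 1 leads to $s_+$ and the others lead to $s_-$. Orthogonality and the identity $\sigma_kc_u=c_{k,u}$ show that the return from this root is
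$$\frac{\gamma^{h+1}}{1-\gamma}\cdot\frac{a\mu_2}{4K}\sum_{k:r(k)=r}2^jc_{k,x_k}.$$
By (11), the strength is $\gtrsim K^{-1}\sqrt{2^{mq}/n}$.

**Keys in the utility (Theorem 5.2).** Assume $2^m\ge K$, and choose distinct codes $\mathrm{bin}(k)\in\{\pm1\}^m$. For each register, define a tame vector with entries in $[-3,3]$:
$$\Xi_r(\theta)=\Big(\sum_k\sigma_k(t)\,\mathrm{bin}(k),\ \ Z_r,\ \ \frac\zeta K\sum_k\chi_k(t),\ \ \frac\zeta K\sum_k\varphi(t-k)\Big).$$
Here and in the next display, sums run over the keys of register $r$. Define
$$G_{r,y}(w,Z,\alpha,\tilde\alpha)=\sum_kb(w-\mathrm{bin}(k))\big[\alpha\,b(Z-x_k)+\tilde\alpha\,\tilde b(Z-x_k)\big].$$
Then $K\sum_rG_{r,y}(\Xi_r(\theta))$ is exactly the last sum in (10).

Give each entry of each $\Xi_r$ its own root. There the policy bets one sixth of that entry, and the next state is uniform on $\{s_+,s_-\}$. The entry is then an affine function of the occupancy of action 1 at this root, with coefficients $\lesssim1$. Call the resulting affine map $\Xi_r[\lambda]$.

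At most one term of $G_{r,y}$ is nonzero at any point. Hence the gradient and Hessian of $G_{r,y}$ are at most some $\Gamma_0\lesssim1$ on $\Xi_r[\mathcal D]$. For a multiple $\epsilon_0>0$, define
$$F_y(\lambda)=\langle\text{reward},\lambda\rangle+\epsilon_0K\sum_r\Big(G_{r,y}(\Xi_r[\lambda])-\Gamma_0\|\Xi_r[\lambda]\|^2\Big).$$
This utility is concave. It satisfies Assumption 4.2 with constants $1$ for all $\epsilon_0$ up to a threshold $\gtrsim1/K$. To cancel the quadratic term, add $K\Gamma_0\sum_r\|\Xi_r(\theta)\|^2$ to $\Phi_0$ in the known part. That part still has strength $\gtrsim1/K$.

**Assembly.** In either construction, let $\epsilon_0$ be the smallest strength, and give all components this multiple. Let $\Gamma\ge1$, with $\Gamma\lesssim1$, bound the first two derivatives of the logits. Replace $\theta$ by $\theta/\Gamma$. The logits do not depend on $y$, they satisfy Assumption 4.1 with constants $1$, and

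$$
f(\theta)=\epsilon_0\,\Phi_y(\theta/\Gamma). \tag{13}
$$

### B.6 The last key stays hidden

**Lemma B.4.** Let $y$ be uniform. Assume $m\ge4$ in the first construction, and $2^m\ge16(1+QR)$ in the second. Any agent's guess $\hat x$ equals $x_K$ with probability at most $1/3$.

*Proof.* Each trajectory contains at most one transition whose law depends on $y$. Let $n_k$ count the hint moves with index $k$, and let $\mathcal E_k=\{\hat x=x_K,\ n_k\le2n/K\}$. At least half of the indices satisfy $n_k\le2n/K$. Hence
$$\Pr(\hat x=x_K)\le\frac2K\sum_k\Pr(\mathcal E_k),$$
and it suffices to show that $\Pr(\mathcal E_k)\le\frac1{16}+\frac1{10}$ for each $k$.

Let $\mathbb P'_y$ be the true law of the interaction, except that hint-$k$ moves after the first $\lfloor2n/K\rfloor$ are fair coins. This does not change the probability of $\mathcal E_k$.

Let $\mathbb Q_y$ be the law when all hint-$k$ moves are fair and all keys $k'\ge k$ are deleted from (12) or from $G_{r,y}$. This law does not depend on $y_k$. So under $\mathbb Q$, given the other hints, each $x_{k'}$ with $k'\ge k$ is uniform and independent of the interaction.

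*Keys in the kernel.* We bound $\mathrm{KL}(\mathbb Q_y\|\mathbb P'_y)$ by the chain rule and $\mathrm{KL}\le\chi^2$. The hint-$k$ moves contribute at most $(2n/K)\cdot2\mu_1^2=0.01$. By orthogonality, a move $(u,\pm)$ in register $r$ contributes at most
$$\mu_2^2\,\frac{4^j}{K^2}\,\#\{k'\ge k:\ r(k')=r,\ x_{k'}=u\}.$$
Averaged over $y_k$, this is at most $\mu_2^22^{-m}2^j/K\le\mu_2^22^{-m}$. The numbers of such moves under $\mathbb Q_y$ are independent of $y_k$, so they contribute at most $n\mu_2^22^{-m}=0.01$ on average. Pinsker's and Jensen's inequalities give $\Pr(\mathcal E_k)\le2^{-m}+0.1$.

*Keys in the utility.* Say that a call at $\lambda$ *tests* $(k',u)$ if the first two blocks of $\Xi_{r(k')}[\lambda]$ are at distance less than $1$ from $\mathrm{bin}(k')$ and $u$, respectively. A call tests at most $R$ pairs. Let $\mathcal T$ be the event that some call tests $(k',x_{k'})$ with $k'\ge k$.

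Let $\mathbb P''_y$ be $\mathbb P'_y$ with the keys $k'\ge k$ deleted from the utility. The two interactions coincide until $\mathcal T$ occurs, so $\mathbb P'_y(\mathcal E_k)\le\mathbb P''_y(\mathcal E_k\cup\mathcal T)$. Only the hint-$k$ moves distinguish $\mathbb P''_y$ from $\mathbb Q_y$, so their total variation distance is at most $0.1$. Finally, $\mathbb Q(\mathcal E_k\cup\mathcal T)\le(1+QR)2^{-m}\le\frac1{16}$. ∎

By Lemmas B.2 and B.4 and by (13), for every agent there is a $y$ such that, with probability at least $2/3$,

$$
\|\nabla f(\hat\theta)\|>c\,\epsilon_0/\Gamma\gtrsim\epsilon_0. \tag{14}
$$

### B.7 Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

**A bound of order $n^{-1/2}$.** Take $d=1$ and two equally likely roots, with bets $\frac12\cos\theta$ and $\frac12\sin\theta$. The logits have bounded derivatives, so a constant rescaling of $\theta$ enforces Assumption 4.1.

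At one root, chosen by the instance, action 1 leads to $s_+$ with probability $(1+\mu)/2$ and the other actions do so with probability $(1-\mu)/2$. Here $\mu=1/(4\sqrt n)$. At the other root all transitions are fair.

The two objectives are the same constant multiple of $\mu\cos\theta$ and $\mu\sin\theta$. At every $\theta$, one of them has derivative $\Omega(\mu)$. The two laws of the interaction have KL divergence at most $2n\mu^2=1/8$, hence total variation distance at most $1/4$. In one instance, therefore, $|f'(\hat\theta)|=\Omega(n^{-1/2})$ with probability at least $3/8$.

This proves Theorem 5.1 when $q=0$ or $\min\{N,n\}$ is bounded. It proves Theorem 5.2 when $q=0$ or $K_{\rm or}=O(\log^4(nQ))$.

**Proof of Theorem 5.1.** Otherwise, let $M=\min\{N,n\}$ exceed a large constant. Take $K=\lceil M^{q/(2+q)}\rceil\le2M^{1/3}$. Let $2^m$ be the largest power of two not exceeding $M/(C_1\log M)$, for a large absolute constant $C_1$.

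The construction uses at most $4R2^m/A+O(M^{1/3}\log M)$ states. The first term is at most $S/2$ by the choice of $C_1$. The second is at most $S/2$ because $S\ge\sqrt N\ge\sqrt M$.

We have $2^{mq}\gtrsim M^q\gtrsim K^{2+q}$ and $n\gtrsim K^{2+q}$. All three strengths are therefore $\gtrsim\sqrt{K^q/n}\ge\epsilon_{\rm kn}$. Since $m+\log2K=O(\log n)$ and $d=2(1+mR)$, the theorem follows from (14). ∎

**Proof of Theorem 5.2.** Otherwise, $K_{\rm or}\ge C_1\log^4(nQ)$ for a large constant $C_1$. Let $m=O(\log(nQ))$ be the least integer with
$$2^m\ge\max\{K_{\rm or},\ 16(1+4Q\log_2(2n))\},$$
and take $K=\lfloor K_{\rm or}/(16m)\rfloor\ge1$.

The construction uses at most $4Km/A+O(\log^2(nQ))$ states. The first term is at most $S/4$. The second is at most $S/2$ because $S\ge\sqrt N\ge\sqrt{K_{\rm or}}$.

Since $K^{2+q}\le n$, we have $1/K\ge\sqrt{K^q/n}$. All strengths are therefore $\gtrsim\sqrt{K^q/n}\gtrsim\epsilon_{\rm or}$, and the theorem follows from (14). ∎

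**Proof of Corollary 5.3.** Combine Theorems 4.5, 5.1 and 5.2, and solve (3) for $n$. In the oracle model, Theorem 4.5 makes $\tilde O(\epsilon^{-2})\le Q$ calls.

If $S=A$, then $N^{1/\kappa}\le\gamma^{-2}$ and $0\le\frac13-\beta\le1-q=2/\kappa$. Up to factors depending only on $\gamma$, it follows that $K_{\rm kn}^q=\min\{N,n\}^{1/3}$ and $K_{\rm or}^q=\min\{N,n^{1/3}\}$. This gives the last column of the table. ∎
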